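# Concentration of Measure for FIR Filters by a Volume Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Independence Criterion is justified by a concentration theorem: for a fixed weakly stationary input with bounded spectral density, a long finite impulse response filter with uniformly rotated coefficients approximately satisfies the criterion with high probability. We prove this theorem with one linear change of variables and the inequality of arithmetic and geometric means. No concentration inequality or Toeplitz limit theorem is used. The proof gives the full statement, with explicit constant $\kappa=1$ and no factor in front of the exponential.

## 1 Introduction

Consider two time series, one obtained from the other by a linear filter, such as a sound and its echoed recording. If the filter is invertible, each series is a filtered version of the other, and the functional relation does not reveal which is the cause.

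The thesis [1] and the paper of Shajarisales, Janzing, Schölkopf and Besserve [2] propose a way to decide. A mechanism chosen independently of its input should not be tuned to the frequencies where that input is strong. The power of the effect should therefore be close to the power of the cause times the energy of the filter. This is the Spectral Independence Criterion (SIC).

The main identifiability theorem of [1], called "CoM for FIR filters" there and Theorem 1 in [2], shows that SIC is typical for filters with randomly rotated coefficients. Our aim is an elementary proof of it. The filters in the unit ball that amplify the input too much form a cone. We give a linear map that moves this cone into a smaller ball without losing too much volume, and conclude that the cone is small.

### 1.1 Outline

Section 2 fixes the notation and Section 3 reviews earlier proofs. Section 4.1 contains the whole proof. Section 4.2 shows that the exponent cannot in general grow faster than linearly in the filter length, and Section 5 concludes. The appendix, which the proof does not use, gives a short derivation of SIC as a limit of the trace condition.

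## 2 Basic Terminology and Preliminaries

### 2.1 Vectors and volumes

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $B$ for the unit ball of $\mathbb R^m$. The uniform probability of a subset of the unit sphere is the fraction of the volume of $B$ occupied by the cone over that subset. If $U$ is uniformly (Haar) distributed on $O(m)$ and $b\ne0$, then $U^\top b/\|b\|$ is uniform on the sphere.

### 2.2 Time series and FIR filters

Let $\{X_t\}_{t\in\mathbb Z}$ be a real, zero mean, weakly stationary process with autocovariance $C_X$ and spectral density $S_{xx}\ge0$, so that
$$C_X(k)=\int e^{2\pi ik\nu}S_{xx}(\nu)\,d\nu .$$
All integrals are over $[-\frac12,\frac12]$. We assume that
$$M:=\sup_\nu S_{xx}(\nu)<\infty .$$
This holds when $C_X$ is absolutely summable, which is the hypothesis of [1]. The *power* of the process is $P(X):=\mathbb E X_t^2=C_X(0)$, and it lies in $[0,M]$.

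The *finite impulse response* (FIR) filter with coefficients $h\in\mathbb R^m$ has output $Y_t=\sum_{j=0}^{m-1}h_jX_{t-j}$. Its transfer function is $\hat h(\nu)=\sum_jh_je^{-2\pi ij\nu}$, and its *energy* is $\|h\|^2=\int|\hat h|^2d\nu$. Let $\Sigma_m$ be the $m\times m$ matrix with entries $C_X(j-k)$. Expanding the squares gives
$$P(Y)=h^\top\Sigma_mh=\int S_{xx}|\hat h|^2\,d\nu\ \in\ \big[0,\,M\|h\|^2\big].\tag{1}$$
Shifting the support of the filter does not change $P(Y)$, so non-causal FIR filters are covered too. In this notation SIC reads $P(Y)\approx\|h\|^2P(X)$.

## 3 Earlier Approaches to Concentration

### 3.1 Proofs through the trace condition

The proof in [1] restricts the time series to a finite window and applies the concentration theorem for traces of Janzing, Hoyer and Schölkopf [3]. It then returns to spectra through eigenvalue bounds for submatrices and Szegő's theorems. The theorem of [3] rests in turn on Lévy's lemma for Lipschitz functions on the sphere.

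The later treatment by Besserve, Shajarisales, Janzing and Schölkopf [4] uses concentration of Lipschitz functions on the rotation group. It states a faster rate, which we discuss in Section 4.2.

### 3.2 Gaussian and geometric arguments

Lévy's lemma can be avoided by a standard Gaussian argument. One writes a uniform unit vector as a normalized Gaussian vector, computes a moment generating function, estimates a determinant and optimizes Chernoff's bound. Dasgupta and Gupta [5] do this for projections, and a recent version for traceless forms is in [6, proof of Lemma A.3]. For convolutions, Sanandaji, Vincent and Wakin [7] use Chernoff's method with a determinant estimate by concavity, of the same kind as ours.

Adding the two one-sided Chernoff bounds gives a failure probability of the form $2e^{-cm\varepsilon^2}$. This is vacuous for small $\varepsilon$. The theorem of [1] has no factor $2$, so that route needs a further estimate to reach it.

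The idea of fitting a cone inside a smaller ball comes from the classical bound for spherical caps; see Ball [8, Lecture 2] and Tkocz [9]. Our linear map is the geometric counterpart of exponentially tilting a Gaussian. Bounding one tail by a multiple of another is also a known device, used for beta distributions in [10, Proposition 3.1].

What we add is the observation in (2) below: a single map shortens every vector of the cone and keeps the quadratic form positive on it. This gives the exponential decay and removes the factor $2$ at the same time. We do not know of an earlier occurrence of this argument.

## 4 Identifiability Results

### 4.1 Concentration of measure

We first state the volume comparison and then apply it to filters.

**Lemma 1.** *Let $A$ be a real symmetric $m\times m$ matrix with $\operatorname{tr}A=0$ and $\|A\|\le1$, and let $\theta$ be uniform on the unit sphere. For $0<s<1$,*
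$$\Pr\big(|\theta^\top A\theta|>s\big)\le(1-s^2)^{m/4}.$$

*Proof.* For $r\ge0$ let $K_r:=\{x\in B: x^\top Ax>r\|x\|^2\}$, so that $\Pr(\theta^\top A\theta>r)=\operatorname{vol}K_r/\operatorname{vol}B$. Put $T:=(I-sA)^{1/2}$, which is symmetric and commutes with $A$. Every $x\in K_s$ satisfies
$$\begin{aligned}\|Tx\|^2&=\|x\|^2-s\,x^\top Ax\le1-s^2,\\ (Tx)^\top A(Tx)&=x^\top Ax-s\|Ax\|^2>0.\end{aligned}\tag{2}$$
Thus $TK_s\subseteq\sqrt{1-s^2}\,K_0$, and taking volumes gives
$$\det T\cdot\operatorname{vol}K_s\le(1-s^2)^{m/2}\operatorname{vol}K_0.\tag{3}$$

For each eigenvalue $a\in[-1,1]$ of $A$, the weighted inequality of arithmetic and geometric means gives
$$1-sa=\tfrac{1+a}2(1-s)+\tfrac{1-a}2(1+s)\ge(1-s)^{\frac{1+a}2}(1+s)^{\frac{1-a}2}.$$
The $m$ eigenvalues sum to zero, so multiplying these inequalities yields $(\det T)^2\ge(1-s^2)^{m/2}$. With (3) we obtain
$$\Pr(\theta^\top A\theta>s)\le(1-s^2)^{m/4}\,\Pr(\theta^\top A\theta>0).$$
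Add the same inequality for $-A$. The two probabilities on the right belong to disjoint events, so their sum is at most $1$. ∎

**Theorem 2 (CoM for FIR filters).** *Let $\{X_t\}$ be a real, zero mean, weakly stationary process with a bounded spectral density, and let $M=\sup_\nu S_{xx}(\nu)$. Fix $b\in\mathbb R^m$ and draw $U$ uniformly from $O(m)$. Let $Y^U$ be the output of the FIR filter with coefficients $U^\top b$. Then for every $\varepsilon>0$,*
$$\big|P(Y^U)-\|b\|^2P(X)\big|\le2\varepsilon\,\|b\|^2M\tag{4}$$
*with probability at least $1-e^{-m\varepsilon^2}$.*

*Proof.* If $b=0$ or $M=0$, both sides vanish. Otherwise set
$$A:=\frac{\Sigma_m-P(X)I}{M},\qquad\theta:=\frac{U^\top b}{\|b\|}.$$
The diagonal of $A$ is zero. The eigenvalues of $\Sigma_m$ lie in $[0,M]$ by (1), and so does $P(X)$. Hence $\|A\|\le1$.

By (1), inequality (4) says exactly that $|\theta^\top A\theta|\le2\varepsilon$. This always holds if $2\varepsilon\ge1$. If $2\varepsilon<1$, Lemma 1 shows that it fails with probability at most $(1-4\varepsilon^2)^{m/4}\le e^{-m\varepsilon^2}$. ∎

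**Remark 1.** The theorem of [1, 2] asserts (4) for absolutely summable $C_X$, with probability at least $1-e^{-\kappa(m-1)\varepsilon^2}$ for an unspecified universal $\kappa>0$. (The minus sign is not printed there, but appears in [3], from which the bound is taken.) Theorem 2 implies that statement with $\kappa=1$, for all $m$ and $\varepsilon$. By conditioning on the norm, it also covers every spherically symmetric distribution of the coefficients.

### 4.2 The order of the exponent

Another volume comparison bounds the failure probability from below.

**Proposition 3.** *Let $S_{xx}(\nu)=1+\cos2\pi\nu$, $\|b\|=1$ and $m\ge2$. Then $P(X)=1$, $M=2$ and*
$$\Pr\big(P(Y^U)-1>\tfrac1{16}\big)\ge20^{-m}.$$

*Proof.* Put $D:=\Sigma_m-I$. Then $\|D\|\le1$ by (1), and $x^\top Dx=\sum_{j=0}^{m-2}x_jx_{j+1}$. The unit vector $u=(1,\dots,1)/\sqrt m$ has $u^\top Du=1-1/m\ge\frac12$. If $\|x-u/2\|\le\frac1{20}$, then $x\in B$ and
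$$x^\top Dx\ge\tfrac18-\tfrac1{20}-\tfrac1{400}>\tfrac1{16}\ge\tfrac1{16}\|x\|^2 .$$
So the part of $B$ lying in the cone over the event contains a ball of radius $\frac1{20}$. ∎

**Remark 2.** Theorem 2 of [4], in its arXiv version, states that
$$\left|\frac{P(Y^U)}{\|b\|^2P(X)}-1\right|\le\frac{8\varepsilon M}{P(X)}$$
fails with probability at most $2e^{-m^3\varepsilon^2}$. For the input of Proposition 3 and $\varepsilon=2^{-8}$, this would give $20^{-m}\le2e^{-m^3/2^{16}}$, which is false for large $m$. The cubic rate therefore cannot hold as stated. The linear rate of [1, 2] has the right order.

## 5 Discussion and Outlook

The proof uses two properties of the input. Stationarity makes the diagonal of $\Sigma_m$ constant, and boundedness of the spectrum bounds its eigenvalues. Since (1) is exact, no window or limit is needed. Concentration then comes from the two lines of (2).

The explicit constant may be useful for testing SIC. Under the rotation invariant model, (4) with $\varepsilon=\sqrt{\log(1/\alpha)/m}$ fails with probability at most $\alpha\in(0,1)$. A practical test would also have to account for errors in estimating the spectra.

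Our argument concerns a single random direction. We have not treated the trace theorem of [3] for matrices of higher rank, or the separate result on circular processes that [1] derives from it.

## A Appendix: Relation between SIC and the Trace Condition

The thesis also obtains SIC as a limit of the trace condition, using two lemmas and Szegő's theorem. This too follows directly from (1).

Let $\{X_t\}$ be as in Section 2.2. For a real sequence $g\in\ell^2(\mathbb Z)$, the bound (1) shows that $\sum_kg_kX_{t-k}$ converges in mean square. Its root mean square $\|g\|_X$ is a seminorm in $g$, and $\|g\|_X^2\le M\|g\|^2$. Write $\tau=\frac1n\operatorname{tr}$ for the normalized trace of $n\times n$ matrices.

**Proposition 4.** *Let $h\in\ell^2(\mathbb Z)$ be real, let $Y=h*X$, and let $H_n=(h_{i-j})_{0\le i,j<n}$. Then $\tau(\Sigma_n)=P(X)$, and as $n\to\infty$,*
$$\tau(H_n\Sigma_nH_n^\top)\to P(Y),\qquad\tau(H_nH_n^\top)\to\|h\|^2 .$$
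*Consequently, if $P(Y)>0$,*
$$\log\frac{\tau(H_n\Sigma_nH_n^\top)}{\tau(\Sigma_n)\,\tau(H_nH_n^\top)}\ \longrightarrow\ \log\frac{P(Y)}{P(X)\|h\|^2}.$$

*Proof.* Every diagonal entry of $\Sigma_n$ equals $P(X)$. The $i$-th diagonal entry of $H_n\Sigma_nH_n^\top$ is $\|h^{(i)}\|_X^2$, where $h^{(i)}$ is $h$ restricted to $[i-n+1,i]$. An index $k$ lies outside exactly $\min(n,|k|)$ of these $n$ intervals. The triangle inequality, first in $\mathbb R^n$ and then for $\|\cdot\|_X$, gives
$$\Big|\sqrt{\tau(H_n\Sigma_nH_n^\top)}-\|h\|_X\Big|^2\le\frac1n\sum_{i=0}^{n-1}\|h-h^{(i)}\|_X^2\le M\sum_k\min\Big(1,\frac{|k|}n\Big)h_k^2 .$$
The right side tends to $0$ by dominated convergence, and $\|h\|_X^2=P(Y)$. Taking for $X$ a white noise of unit power gives the second limit. ∎

**Remark 3.** Suppose that $h\in\ell^1$ and $\hat h$ has no zeros. Then $Y$ has a bounded spectral density and the inverse filter is in $\ell^2$. Proposition 4 therefore also gives the backward limit, provided the backward matrix is the truncation of the inverse filter.

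One cannot in general use $H_n^{-1}$ instead. For the filter $(h_0,h_1)=(1,2)$, the matrix $H_n^{-1}$ has an entry $(-2)^{n-1}$. Hence $\tau(H_n^{-1}H_n^{-\top})\to\infty$, although $\int|\hat h|^{-2}d\nu\le1$.
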